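# Estimating linear functionals of the error distribution in rough nonparametric regression when the error density has a kink

Claude

*Autonomous unpublished manuscript*

**Abstract**

In nonparametric regression with a $d$-dimensional covariate, root-$n$ estimation of the error variance generally requires Hölder smoothness $s\ge d/4$ of the regression function. We show that less is needed if the unknown error density has finitely many kinks or jumps, at unknown places, and is Hölder of order $p\ge2$ between them. We assume that the errors are independent of the covariate and that the covariate density is bounded and bounded away from zero. Linear functionals of the error distribution that are sufficiently smooth under shifts can then be estimated efficiently whenever $s>d/(2p)$. For kinks, this threshold is sharp for the variance and many other functionals. Below the threshold we find the minimax exponent for the variance, assuming kinks, a bounded fourth moment and $s\le1$.

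*AMS 2020 subject classifications.* Primary 62G05, 62G08, 62G20.

*Key words and phrases.* Residual, efficient estimator, variance estimator, minimax lower bound, Laplace distribution, blind deconvolution, cumulant.

## 1. Introduction

We observe $n$ independent copies of a pair $(X,Y)$ with $Y=r(X)+\varepsilon$. The covariate has density $g$ on $[0,1]^d$. The error is independent of $X$ and has mean zero and density $f$. The functions $r,f,g$ are unknown, and we want to estimate $Eh(\varepsilon)$ for a given $h$. Müller, Schick and Wefelmeyer (2004), henceforth MSW, average $h$ over residuals and obtain an estimator with the representation

$$\hat H_n=\frac1n\sum_{i=1}^n\big(h(\varepsilon_i)-\mu'(0)\varepsilon_i\big)+o_p(n^{-1/2}),\qquad \mu(t)=Eh(\varepsilon+t).\tag{1.1}$$

They prove efficiency when $f$ has finite Fisher information. They take $d=1$ and need $r$ to be Hölder of order $s>3/2$, or $s>1/2$ for the variance. For the distribution function see Akritas and Van Keilegom (2001) and, with $s>3d/2$, Müller, Schick and Wefelmeyer (2009).

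How rough may $r$ be? The sharpest answers concern the variance. For $s\le1$ the minimax rate is $n^{-1/2}\vee n^{-4s/(4s+d)}$. The upper bound is due to Robins et al. (2008). Lower bounds are in Shen et al. (2020) for $d=1$, and in Aronow and Lopatto (2026) for all $d$ with error laws that may depend on the covariate. For $s>1$ see the last paper and Dobriban et al. (2026), and for fixed designs see Wang et al. (2008). In all these results the root-$n$ rate ends at $s=d/4$.

The assumptions of MSW allow the error density to have a kink, and the Laplace density is one of their examples. We show that a kink moves the barrier. Suppose $f$ has at least one kink or jump and is Hölder of order $p\ge2$ between finitely many such points. Neither these points nor the form of $f$ are known. Suppose also that $g$ is bounded and bounded away from zero. We prove the following.

(i) If $\mu$ is Hölder of order $p+1$ near zero and $h$ satisfies a mean square continuity condition, then (1.1) can be attained for every $s>d/(2p)$. If $f$ and $\mu$ have the required smoothness for all $p$, any $s>0$ suffices, in any dimension.

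(ii) For kinks and $s<d/(2p)$, the minimax rate is slower than $n^{-1/2}$ by a power of $n$. This holds near the Laplace density for every integrable $h$ that is continuous at zero and has $h(0)\ne Eh(\varepsilon)$ under that density.

(iii) For kinks, a bounded fourth moment, $s<d/(2p)$ and $s\le1$, the minimax rate for the variance is $n^{-\gamma_*+o(1)}$, where

$$\gamma_*=\frac{(p+1)\,s\,(5s+2d)}{(2s+d)\,\big((2p+5)s+d\big)}.\tag{1.2}$$

For example, let $d=1$ and $p=4$. The threshold drops from $1/4$ to $1/8$, and at $s=1/10$ the exponent for the variance rises from $0.286$ to $0.453$.

The gain does not come from estimating $r$ faster. The Laplace density has finite Fisher information, and we use only the usual rate for $r$. The explanation is that a residual computed from an independent estimator $\hat r$ equals $\varepsilon+\Delta$, where $\Delta=r(X)-\hat r(X)$ is independent of $\varepsilon$. Its density is therefore a blurred version of $f$. If $f$ is smooth, we cannot tell how much blurring has taken place. If $f$ has a kink, the rounding of the kink must be due to $\Delta$. When $|\Delta|$ is small compared with $b$, the residuals in a window of width $b$ around the kink reveal the cumulants of $\Delta$ of order two and higher, with bias $O(b^{p+1})$ and stochastic error $O_p((b/n)^{1/2})$. The latter is of smaller order than $n^{-1/2}$, so removing the blur costs no efficiency.

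Several ingredients have precedents. Irregularity of a signal distribution is used to identify an unknown noise level by Butucea and Matias (2005) and Kneip, Simar and Van Keilegom (2015), and an unknown symmetric noise law by Delaigle and Hall (2016). Carroll and Hall (2004) correct for small noise through its moments. We locate the kink as one locates cusps with wavelets (Wang 1995), and we separate it from the blur by a Wiener–Hopf factorization, as in homomorphic deconvolution (Oppenheim, Schafer and Stockham 1968). In regression, Drees, Neumeyer and Selk (2019) exploit irregular errors differently: they estimate $r$ faster and so control the residual empirical distribution function. Trading error variance for a rapidly oscillating regression function is the usual route to lower bounds, as in Wang et al. (2008) and Shen et al. (2020). A kink exposes this trade, and our lower bound needs two further scales to conceal it.

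We do not settle efficiency at $s=d/(2p)$, the sharp threshold for jumps, or the exact rate below the threshold for $s>1$ or for general $h$. Our estimators use the smoothness parameters.

Section 2 gives the estimator and its expansion, and Section 3 verifies the assumptions. Section 4 treats the variance. Section 5 contains the efficiency statement and the lower bounds. Proofs are in Section 6.

## 2. Result

For $t>0$, the Hölder norm $\|\cdot\|_{(t)}$ is the sum of the sup norms of the derivatives of order at most $\lceil t\rceil-1$ and the Hölder constants, with exponent $t-\lceil t\rceil+1$, of the highest of these. Fix $p\ge2$ and $B\ge1$, and set $k=\lceil p\rceil$. In the first assumption, $\nu=1$ describes kinks and $\nu=0$ describes jumps.

**Assumption 1.** The density $f$ has mean zero and variance at most $B$. It has at least one and at most $B$ *break points*, at mutual distances at least $1/B$. On each of the open intervals into which they divide the line, $\|f\|_{(p)}\le B$. For some $\nu\in\{0,1\}$, the derivative $f^{(\nu)}$ jumps by at least $1/B$ in absolute value at each break point, and $f$ is continuous if $\nu=1$.

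**Assumption 2.** We have $Eh^2(\varepsilon)\le B$, $\|\mu\|_{(p+1)}\le B$ on $[-1/B,1/B]$, and

$$E\big(h(\varepsilon+t)-h(\varepsilon)\big)^2\le B|t|,\qquad |t|\le1/B.\tag{2.1}$$

Split the sample into two halves. Compute an estimator $\hat r$ from one half, and residuals $\hat\varepsilon_i=Y_i-\hat r(X_i)$, $i=1,\dots,N$, on the other. Let $b=b_n$ be a bandwidth.

**Assumption 3.** We have $b\to0$, $nb^4\to\infty$ and $\sup_x|\hat r(x)-r(x)|=o_p(b)$.

Fix an infinitely differentiable $\chi:\mathbf R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$. For complex $w$ set

$$\Psi_w(u)=\chi(u)e^{wu},\qquad \hat\Phi_{t,b}(w)=\frac1N\sum_{i=1}^N\Psi_w^{(k)}\Big(\frac{\hat\varepsilon_i-t}{b}\Big),$$

where derivatives of $\Psi_w$ are taken in $u$. For an entire function $\Phi$ and $j\ge1$ set

$$I_j(\Phi)=\frac{(j-1)!}{2\pi\mathrm i}\oint_{|w|=1}\frac{\Phi'(w)}{\Phi(w)}\,\frac{dw}{w^j},$$

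with $I_j(\Phi)=0$ if $\Phi$ has a zero on the circle. The estimator is built in three steps.

First, locate a break point: let $\hat a$ maximize $|\hat\Phi_{t,b/8}(1)|$ over $t\in(b/8)\mathbf Z$.

Second, estimate the cumulants of $r(X)-\hat r(X)$ by

$$\hat\kappa_1=\frac1N\sum_{i=1}^N\hat\varepsilon_i,\qquad \hat\kappa_j=b^jI_j(\hat\Phi_{\hat a,b}),\quad j=2,\dots,k.$$

Third, determine weights $\hat\alpha_0,\dots,\hat\alpha_k$ from the Vandermonde system

$$\sum_{l=0}^k\hat\alpha_le^{lw}=\exp\Big(-\sum_{j=1}^k\frac{\hat\kappa_jw^j}{b^jj!}\Big)+O(w^{k+1}),\qquad w\to0,\tag{2.2}$$

and form

$$\sum_{l=0}^k\hat\alpha_l\,\frac1N\sum_{i=1}^Nh(\hat\varepsilon_i+lb).\tag{2.3}$$

Repeat this with the halves interchanged. Let $\hat H_n$ be the average of the two versions of (2.3), weighted by their sample sizes. The construction uses neither $\nu$ nor the break points.

**Theorem 1.** *Under Assumptions 1 to 3,*

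$$\hat H_n=\frac1n\sum_{i=1}^n\big(h(\varepsilon_i)-\mu'(0)\varepsilon_i\big)+O_p\big(b^{p+1}+(b/n)^{1/2}\big).$$

*In particular, (1.1) holds if $n^{1/2}b^{p+1}\to0$. The remainder is uniform over any set of distributions on which the assumptions hold uniformly.*

## 3. Discussion of the assumptions

For every $p$ and suitable $B$, Assumption 1 is met by the Laplace and triangular densities with $\nu=1$. It is met by the centered uniform, exponential and truncated normal densities with $\nu=0$. It survives mixing with any centered density that has finite variance and finite norm $\|\cdot\|_{(p)}$, so it does not impose a parametric form.

Assumption 2 holds for suitable $B$ if $h$ and its first $k+1$ derivatives are bounded. This covers the characteristic function. It holds for $h(z)=z^m$ if $E\varepsilon^{2m}$ is finite. It also holds for $h(z)=\mathbf 1[z\le t]$ if $t$ is not a break point, because the distribution function is Hölder of order $p+1$ near $t$.

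Condition (2.4) of MSW asks that the average of $|\hat r-r|^{1+\alpha}$ be $o_p(n^{-1/2})$ for some $\alpha\le1$. Theorem 1 replaces the power $1+\alpha$ by $1+p$, at the price of using the sup norm. The following estimator attains the sup norm rate of Stone (1982) with only two error moments. It uses the median device of Nemirovsky and Yudin (1983).

Divide the available observations into $\lceil16\log n\rceil$ groups of nearly equal size. Divide $[0,1]^d$ into congruent cubes with side length of order $(\log n/n)^{1/(2s+d)}$. For each group and each cube, fit a polynomial of degree $\lceil s\rceil-1$ by least squares, taking zero if the fit is not unique. Let $\hat r$ be the pointwise median over the groups.

Write $\mathcal P$ for the set of triples $(r,f,g)$ such that $\|r\|_{(s)}\le B$, $1/B\le g\le B$ on $[0,1]^d$, and $f$ satisfies Assumption 1.

**Theorem 2.** *For every $s>0$, this estimator satisfies, uniformly over $\mathcal P$,*

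$$\sup_x|\hat r(x)-r(x)|=O_p\big((\log n/n)^{s/(2s+d)}\big).\tag{3.1}$$

*If $s>d/(2p)$, we can choose $b=n^{-\beta}$ with*

$$\frac1{2p+2}<\beta<\min\Big\{\frac14,\frac s{2s+d}\Big\}.$$

*Then $\hat H_n$ has the representation (1.1), uniformly over those triples in $\mathcal P$ for which Assumption 2 holds.*

## 4. Estimating the error variance

Let $\sigma^2=E\varepsilon^2$, and let $\mathcal P_*$ be the subset of $\mathcal P$ with $\nu=1$ and $E\varepsilon^4\le B$. For $s>d/(2p)$, Theorem 2 gives an estimator equal to $\frac1n\sum_i\varepsilon_i^2+o_p(n^{-1/2})$.

Now let $s<d/(2p)$. The exponent (1.2) then satisfies

$$\frac{4s}{4s+d}<\gamma_*<\frac12,\qquad \frac{\gamma_*}{p+1}>\frac s{2s+d},\qquad \frac{\gamma_*}{p+1}\Big(2p+5+\frac ds\Big)=2+\frac s{2s+d}.\tag{4.1}$$

Indeed, $1/2-\gamma_*$ has the sign of $(d-2ps)(d+3s)$. Also $\gamma_*$ increases with $p$, and for $p=2$ the difference $\gamma_*-4s/(4s+d)$ has the sign of $(d-4s)(2d+3s)$. The other two relations follow directly from (1.2).

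In this range we use differences of responses with close covariates, which are less blurred than residuals. The residuals serve only to select responses whose errors lie near a kink. Assume $s\le1$ and set

$$b=n^{-s/(2s+d)}\log n,\qquad \lambda=n^{-\gamma_*/(p+1)}.$$

By (4.1), $\lambda/b$ is bounded by a negative power of $n$. Hence we can fix an integer $M\ge k$ with $\lambda^Mb^{1-M}\le\lambda^2$ for large $n$. Put $q=M+k$.

Split the sample into thirds. Compute $\hat r$ from the first third as in Section 3, and $\hat a$ from the second as in Section 2. Divide $[0,1]^d$ into congruent cubes with side length of order $\lambda^{1/s}$, so small that every $r$ with $\|r\|_{(s)}\le B$ varies by at most $\lambda$ on each cube. Let $\operatorname{ave}$ denote the average over ordered pairs $i\ne j$ from the last third for which $X_i$ and $X_j$ share a cube. An empty average is zero. Define

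$$\tilde\Phi(w)=\operatorname{ave}\ \Psi_w^{(q)}\Big(\frac{Y_i-Y_j}\lambda\Big)\,\chi\Big(\frac{Y_i-\hat r(X_i)-\hat a}b\Big),$$

$$\hat\sigma^2=\tfrac12\big(\operatorname{ave}\,(Y_i-Y_j)^2-\lambda^2I_2(\tilde\Phi)\big).$$

The first term is the close-pair estimator of Robins et al. (2008). The second estimates its bias.

**Theorem 3.** *If $s<d/(2p)$ and $s\le1$, then, uniformly over $\mathcal P_*$,*

$$\hat\sigma^2-\sigma^2=O_p\big(n^{-\gamma_*}(\log n)^{1/2}\big).$$

The condition $s\le1$ is automatic if $d\le2p$, and in particular if $d\le4$.

## 5. Efficiency and lower bounds

Knowing that $f$ has break points does not lower the information bound of MSW. To see this, let $v$ be a smooth compactly supported function minus its mean under $f$, and put $c=E[\varepsilon v(\varepsilon)]$. Let $Y-r(X)$ have density $f(1+\theta v)$. For small $\theta$ this is a regression model with regression function $r+\theta c$, and its centered error density satisfies Assumption 1 with a larger $B$. The score at $\theta=0$ is $v(\varepsilon)$. The functional equals $\mu(-\theta c)+\theta E[h(\varepsilon-\theta c)v(\varepsilon)]$. Under Assumption 2 its derivative at zero is $E[h_*(\varepsilon)v(\varepsilon)]$, where

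$$h_*(z)=h(z)-Eh(\varepsilon)-\mu'(0)z.$$

These $v$ are dense among the centered square integrable functions of $\varepsilon$. By the convolution theorem (van der Vaart 1998, Theorem 25.20), the limit law of any regular estimator has $N(0,Eh_*^2(\varepsilon))$ as a convolution factor. An estimator with representation (1.1) attains this law and is therefore efficient.

We now show that the smoothness requirement of Theorem 2 cannot be lowered. In the next two results, $g$ is any fixed bounded density on $[0,1]^d$ and may be known.

**Theorem 4.** *Let $p\ge2$, $s<d/(2p)$ and $\gamma>\gamma_*$. Let $f_0(z)=e^{-|z|}/2$. Suppose $h$ is $f_0$-integrable and continuous at zero, with $h(0)\ne\int hf_0$. Then there are symmetric densities $f_n=(1-o(1))f_0+v_n$, where $v_n$ is smooth, has support shrinking to zero and satisfies $\|v_n\|_{(p)}\to0$, such that all estimators $T_n$ obey*

$$\liminf_{n\to\infty}\ \sup_{\|r\|_{(s)}\le B}\ \max_{f\in\{f_0,f_n\}}P\big(|T_n-Eh(\varepsilon)|>n^{-\gamma}\big)\ge\frac12.$$

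Since $\gamma_*<1/2$, the root-$n$ rate is excluded. The theorem covers even moments, and $\cos(tz)$ and $\mathbf 1[z\le t]$ for $t\ne0$. In these cases $f_0$ and $f_n$ satisfy Assumptions 1 and 2 with $\nu=1$ and a fixed $B$, for large $n$. Theorems 2 to 4 together give the following.

**Corollary 1.** *Let $p\ge2$ and let $B$ be sufficiently large. Uniformly over $\mathcal P_*$, the error variance can be estimated at the rate $n^{-1/2}$ if $s>d/(2p)$, but not if $s<d/(2p)$. If $s<d/(2p)$ and $s\le1$, then $\gamma_*$ is the supremum of all $\gamma$ for which some estimator has error $O_p(n^{-\gamma})$ uniformly over $\mathcal P_*$.*

A milder singularity, such as a jump of $f''$ at a point where $f$ is positive, does not have this effect. The following version of the familiar barrier $d/4$ shows this, since its perturbations leave all jumps of derivatives unchanged.

**Proposition 1.** *Let $s<d/4$. Let $f_0$ be a positive density with mean zero, finite variance, an absolutely continuous derivative, and $\int(f_0'^2+f_0''^2)/f_0<\infty$. Suppose $\int h^2f_0<\infty$ and $\int hf_0''\ne0$. For each $A>0$ there is a smooth compactly supported $v$ with $\int v(z)\,dz=\int zv(z)\,dz=0$ such that all estimators $T_n$ obey*

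$$\liminf_{n\to\infty}\ \sup_{\|r\|_{(s)}\le B}\ \max_{f\in\{f_0,\,f_0-n^{-1/2}v\}}P\big(|T_n-Eh(\varepsilon)|>An^{-1/2}\big)\ge\frac38.$$

## 6. Proofs

Throughout, $n$ is large. The constant $C$ and all implied constants depend only on the constants in the assumptions and on fixed choices such as $\chi$ and $M$. For a break point $a$ set

$$c_l=f^{(l)}(a+)-f^{(l)}(a-),\qquad f_a(z)=\sum_{l=\nu}^{k-1}c_l\frac{(z-a)^l}{l!}\,\mathbf 1[z>a].$$

Then $|c_l|\le2B$ and $|c_\nu|\ge1/B$. Note that $\Psi_w^{(j)}(u)=w^je^{wu}$ for $|u|\le1$.

**Lemma 1.** *Let $q\ge k$, let $a$ be a break point, and suppose $[t-2b,t+2b]$ contains no other break point. Then, uniformly in $|w|\le3$,*

$$\int\Psi_w^{(q)}\Big(\pm\frac{z-t}b\Big)(f-f_a)(z)\,dz=O(b^{p+1}),\tag{6.1}$$

$$\int\Psi_w^{(q)}\Big(\frac{z-t}b\Big)f(z)\,dz=\sum_{l=\nu}^{k-1}c_l(-b)^{l+1}\Psi_w^{(q-l-1)}\Big(\frac{a-t}b\Big)+O(b^{p+1}).\tag{6.2}$$

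*Proof.* On the interval, $f-f_a$ has $k-1$ continuous derivatives, and the last is Hölder with exponent $p-k+1$ and constant $2B$. Hence $f-f_a$ is within $O(b^p)$ of a polynomial of degree $k-1$. The function $\Psi_w^{(q)}$ is orthogonal to such polynomials, which gives (6.1). Integrating the $l$-th term of $f_a$ by parts $l+1$ times gives (6.2). ∎

**Lemma 2.** *Let $U$ be a random variable with $|U|\le1$ and cumulants $\kappa_j(U)$, and put $G(w)=Ee^{wU}$. Let $Q$ be a polynomial of degree at most $q$ with leading coefficient $c\neq0$ and all zeros in $|w|\le1/2$. Suppose $\Phi$ is entire and $|\Phi-QG|\le\epsilon|c|$ on $|w|\le2$. If $\epsilon$ is below a constant depending on $q$, then $|I_j(\Phi)-\kappa_j(U)|\le C_{j,q}\,\epsilon$ for $j\ge1$.*

*Proof.* On the closed unit disc, $\operatorname{Re}G\ge e^{-1}\cos1$. Thus $G'/G=\sum_j\kappa_j(U)w^{j-1}/(j-1)!$ there, and $I_j(G)=\kappa_j(U)$. On the unit circle, the Laurent series of $Q'/Q$ has only negative powers, so $I_j(Q)=0$. Hence $I_j(QG)=\kappa_j(U)$.

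On the circle we also have $|QG|\ge|c|/C$ and $|(QG)'|\le C|c|$. Cauchy's estimate gives $|\Phi'-(QG)'|\le\epsilon|c|$. So the logarithmic derivatives of $\Phi$ and $QG$ differ there by $O(\epsilon)$. ∎

To apply Lemma 2 we use the following consequence of Cauchy's formula. For a random entire function $\Phi$,

$$E\sup_{|w|\le2}|\Phi(w)|\le3\sup_{|w|=3}\big(E|\Phi(w)|^2\big)^{1/2}.\tag{6.3}$$

**Lemma 3.** *Under Assumptions 1 and 3, with probability tending to one there is a break point $a$ with*

$$|\hat a-a|\le3b/8\quad\text{and}\quad\sup_x|a+r(x)-\hat r(x)-\hat a|\le b/2.$$

*Proof.* Condition on $\hat r$. We may assume $|r-\hat r|\le b/16$. The residuals are independent copies of $\varepsilon+\Delta$, with $\Delta=r(X)-\hat r(X)$ independent of $\varepsilon$. Apply (6.2) with center $t-\Delta$ and bandwidth $b/8$.

If $t$ is farther than $3b/8$ from all break points, then $E\hat\Phi_{t,b/8}(1)=O(b^{p+1})$. On the other hand, some grid point $t$ is within $b/16$ of a break point $a$. For this point, $U=8(a+\Delta-t)/b$ lies in $[-1,1]$, and

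$$|E\hat\Phi_{t,b/8}(1)|=\Big|\sum_lc_l(-b/8)^{l+1}\Big|\,Ee^U+O(b^{p+1})\ge b^2/C.$$

Each residual contributes to at most five grid points. So the variances of $\hat\Phi_{t,b/8}(1)$ sum to $O(1/n)$ over the grid. The largest deviation from the mean is therefore $O_p(n^{-1/2})=o_p(b^2)$. This proves the first inequality, and the second follows from it. ∎

**Proof of Theorem 1.** It suffices to treat one half of the sample. Condition on $\hat r$ as above, and let $\kappa_j$ be the cumulants of $\Delta$. Put $e_n=b^{p+1}+(b/n)^{1/2}$.

At most $7B$ grid points $t$ are within $3b/8$ of a break point $a$. For each of them, $U=(a+\Delta-t)/b$ satisfies $|U|\le1/2$. Since $f$ is bounded, $\hat\Phi_{t,b}(w)$ has variance $O(b/n)$ for $|w|=3$. By (6.2) and (6.3),

$$\sup_{|w|\le2}\big|\hat\Phi_{t,b}(w)-Q(w)Ee^{wU}\big|=O_p(e_n),\qquad Q(w)=\sum_{l=\nu}^{k-1}c_l(-b)^{l+1}w^{k-l-1}.$$

The leading coefficient of $Q$ has modulus at least $b^2/B$. The other coefficients are smaller by a factor $O(b)$, so the zeros of $Q$, if any, tend to zero. Also $e_n/b^2\to0$, and $\kappa_j(U)=\kappa_j/b^j$ for $j\ge2$. Lemmas 2 and 3 give

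$$\hat\kappa_j-\kappa_j=O_p(b^{j-2}e_n),\qquad j=2,\dots,k.\tag{6.4}$$

With $\bar\varepsilon$ the average error in this half, we also have

$$\hat\kappa_1-\kappa_1=\bar\varepsilon+O_p(bn^{-1/2}).\tag{6.5}$$

It follows that $\hat\kappa_j/b^j=O_p(1)$ for $j\le k$. Hence the weights $\hat\alpha_l$ are $O_p(1)$. By (2.2) they sum to one.

By (2.1) and Chebyshev's inequality, for $l=0,\dots,k$,

$$\frac1N\sum_ih(\hat\varepsilon_i+lb)=\frac1N\sum_ih(\varepsilon_i)+E\mu(\Delta+lb)-\mu(0)+O_p\big((b/n)^{1/2}\big).$$

A Taylor expansion of $\mu$ shows that (2.3) equals

$$\frac1N\sum_ih(\varepsilon_i)+\sum_{j=1}^k\mu^{(j)}(0)\,d_j+O_p(e_n),\qquad d_j=\sum_l\hat\alpha_l\frac{E(\Delta+lb)^j}{j!}.$$

Here $d_j$ is the coefficient of $t^j$ in $Ee^{t\Delta}\sum_l\hat\alpha_le^{lbt}$. By (2.2) it is also the coefficient of $t^j$ in

$$\exp\Big(\sum_{i=1}^k(\kappa_i-\hat\kappa_i)t^i/i!\Big).$$

Relations (6.4) and (6.5) now give $d_1=-\bar\varepsilon+O_p(e_n)$, and $d_j=O_p(e_n+n^{-1})=O_p(e_n)$ for $j\ge2$. All bounds are uniform. ∎

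**Proof of Theorem 2.** Let $\ell$ be the side length of the cubes, and fix a cube and a group. The expected number $m$ of covariates from the group in the cube is of order $\ell^{-2s}$, which tends to infinity. Use the monomials rescaled to the cube as a basis. Their Gram matrix, divided by $m$, has entries with variance $O(1/m)$. Its expectation has eigenvalues bounded away from zero, by the bounds on $g$.

On the cube, $r$ is within $O(\ell^s)$ of a polynomial of the fitted degree. After subtracting this polynomial, the right side of the normal equations, divided by $m$, has expected norm $O(\ell^s+m^{-1/2})=O(\ell^s)$. By the Chebyshev and Markov inequalities, the fit is within $C\ell^s$ of $r$ on the whole cube with probability at least $3/4$.

By Hoeffding's inequality, this fails for at least half of the groups with probability at most $n^{-2}$. There are at most $n$ cubes, so (3.1) follows.

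Finally, $s>d/(2p)$ is equivalent to $s/(2s+d)>1/(2p+2)$. The stated bandwidth therefore exists, satisfies Assumption 3, and has $n^{1/2}b^{p+1}\to0$. Apply Theorem 1. ∎

**Proof of Theorem 3.** Assumption 3 holds by (3.1) and $s/(2s+d)<1/6$. Condition on the first two thirds of the sample, and assume that the conclusion of Lemma 3 holds with break point $a$.

*Averages over pairs.* Put $m=n\lambda^{d/s}$. By (4.1),

$$nm=\frac{b}{\lambda^{2p+5}\log n}\to\infty,\qquad (nm)^{-1/2}+n^{-1/2}=O(\lambda^{p+1}).\tag{6.6}$$

The number of pairs sharing a cube has mean of order $nm$ and variance $O(nm+nm^2)$. It is therefore of order $nm$ with probability tending to one. The number of triples sharing a cube is $O_p(nm^2)$.

Now condition also on the covariates. Suppose kernels $G_{ij}(\varepsilon_i,\varepsilon_j)$ have second moments at most $V_2$, and their conditional means given either argument have second moments at most $V_1$. Disjoint pairs are independent, and two pairs with one common index have covariance at most $V_1$ in modulus. Thus

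$$\operatorname{Var}(\operatorname{ave}G_{ij})=O_p\Big(\frac{V_2}{nm}+\frac{V_1}n\Big).\tag{6.7}$$

Write $\delta_{ij}=r(X_i)-r(X_j)$, so that $|\delta_{ij}|\le\lambda$. From (6.6), (6.7) and the bound on the fourth moment,

$$\operatorname{ave}\,(Y_i-Y_j)^2=2\sigma^2+\operatorname{ave}\delta_{ij}^2+O_p(\lambda^{p+1}).\tag{6.8}$$

*The variance of $\tilde\Phi$.* The terms of $\tilde\Phi(w)$ have the form

$$G_{ij}=\Psi_w^{(q)}\Big(\frac{\varepsilon_i-\varepsilon_j+\delta_{ij}}\lambda\Big)\chi_i(\varepsilon_i),$$

where $\chi_i$ is a translate of $\chi(\cdot/b)$ that equals one on $|z-a|\le b/2$ and vanishes for $|z-a|\ge3b$. For smooth $A$ we claim that

$$\Big|\int f(z)\chi_i(z)A^{(M)}(z/\lambda)\,dz\Big|\le C\lambda^2\sup_{|z-a|\le3b}\big(|A(z/\lambda)|+|A^{(M-2)}(z/\lambda)|\big).\tag{6.9}$$

Write $f\chi_i=f(a)\chi_i+(f-f(a))\chi_i$. For the first term, integrate by parts $M$ times and use $\lambda^Mb^{1-M}\le\lambda^2$. For the second, integrate by parts twice. Its second derivative is a measure of total variation $O(1)$, because $f''$ has bounded mass near $a$, $f'$ is bounded, and $|f-f(a)|\le Cb$ on the support of $\chi_i$. This proves (6.9).

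By (6.9), $E(G_{ij}\mid\varepsilon_j)=O(\lambda^2)$. Two integrations by parts give $E(G_{ij}\mid\varepsilon_i)=O(\lambda^2)$. Also $E|G_{ij}|^2=O(\lambda b)$. Hence (6.6) and (6.7) yield, uniformly in $|w|\le3$,

$$\operatorname{Var}\tilde\Phi(w)=O_p\Big(\frac{\lambda b}{nm}+\frac{\lambda^4}n\Big)=O_p(\lambda^{2p+6}\log n).\tag{6.10}$$

*The mean of $\tilde\Phi$.* Split the density of $\varepsilon_j$ as $f_a+(f-f_a)$. To bound the contribution of $f-f_a$, apply (6.9) with

$$A(u)=\int\Psi_w^{(k)}\Big(u+\frac{\delta_{ij}-z'}\lambda\Big)(f-f_a)(z')\,dz'.$$

By (6.1), the supremum in (6.9) is $O(\lambda^{p+1})$. So this contribution is $O(\lambda^{p+3})$.

For $f_a$, integration by parts gives

$$\int\Psi_w^{(q)}\Big(\frac{z-z'+\delta_{ij}}\lambda\Big)f_a(z')\,dz'=\sum_{l=1}^{k-1}c_l\lambda^{l+1}\Psi_w^{(q-l-1)}\Big(\frac{z-a+\delta_{ij}}\lambda\Big).$$

The right side vanishes unless $|z-a|\le3\lambda$, and there $\chi_i=1$. Since $q-l-1\ge k$, we may integrate it against $f$ by (6.2). We obtain

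$$EG_{ij}=Q(w)e^{w\delta_{ij}/\lambda}+O(\lambda^{p+3}),\qquad Q(w)=\sum_{l,l'=1}^{k-1}c_lc_{l'}\lambda^{l+1}(-\lambda)^{l'+1}w^{q-l-l'-2}.\tag{6.11}$$

The polynomial $Q$ does not depend on the pair. Its leading coefficient is $c_1^2\lambda^4$, and its zeros tend to zero.

*Conclusion.* Let $U$ have the empirical distribution of the $\delta_{ij}/\lambda$. It is symmetric, so $\lambda^2\kappa_2(U)=\operatorname{ave}\delta_{ij}^2$. By (6.3), (6.10) and (6.11), Lemma 2 applies with $\epsilon=O_p(\lambda^{p-1}(\log n)^{1/2})$. Therefore

$$\lambda^2I_2(\tilde\Phi)=\operatorname{ave}\delta_{ij}^2+O_p\big(\lambda^{p+1}(\log n)^{1/2}\big).$$

Subtract this from (6.8). ∎

**Proof of Theorem 4.** We use a regression function made of three Gaussian fields. The finest absorbs a change in the error variance. The middle one blurs the trace that this change leaves at the kink. The coarsest hides the position of the kink.

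*Step 1: Scales.* Fix $\gamma'\in(\gamma_*,\gamma)$ and a small $\eta>0$. Set

$$\tau_n=n^{-\gamma'},\qquad\lambda=(\tau_n\log n)^{1/(p+1)},$$

$$\rho_1=\frac{n^{-s/(2s+d)}}{\log n},\qquad\rho_2=\lambda n^\eta,\qquad\rho_3=\tau_n^{1/2},\qquad\ell_i=(\rho_i\log n)^{1/s}.$$

By (4.1) we can choose $\eta$ so small that $\rho_2\le\rho_1$ and

$$n\ell_1^d\rho_1^2=(\log n)^{-2},\qquad\tau_n^2n^2\ell_2^d\lambda^3/\rho_1\to0,\qquad\tau_n^2n^2\ell_3^d\to0.\tag{6.12}$$

In this proof $M$ is a fixed integer with $\eta M\ge2$, so that $(\lambda/\rho_2)^M\le n^{-2}$.

*Step 2: Error densities.* Let $K$ be smooth, symmetric and supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,M-1$. Put $K_\lambda=K(\cdot/\lambda)/\lambda$. Define $a_0(\tau)=1-e^{-\tau}$ and $a_j(\tau)=-\int_0^\tau a_{j-1}$, so that $|a_j(\tau)|\le\tau^{j+1}$. For $0\le\tau\le\tau_n$ set

$$f_\tau=e^{-\tau}f_0+\sum_{j=0}^{M-1}a_j(\tau)K_\lambda^{(2j)}.$$

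Since $\tau_n/\lambda^2\to0$, the sum has norm $\|\cdot\|_{(p)}$ at most $C\tau_n\lambda^{-p-1}=C/\log n$. Thus $f_\tau$ is a positive symmetric density. Moreover $|f_\tau'|\le Cf_\tau$, and $f_\tau''$ is a measure of total variation at most $C$. The density $f_n$ of the theorem is $f_{\tau_n}$. Continuity of $h$ at zero gives

$$\int hf_{\tau_n}-\int hf_0=\tau_n\Big(h(0)-\int hf_0+o(1)\Big).\tag{6.13}$$

We have $f_0''=f_0-\delta_0$, where $\delta_0$ is the point mass at zero. Hence

$$\zeta_\tau:=\partial_\tau f_\tau+f_\tau''=e^{-\tau}(K_\lambda-\delta_0)+a_{M-1}(\tau)K_\lambda^{(2M)}.$$

This signed measure is supported in $[-\lambda,\lambda]$, has total variation at most $C$, and annihilates polynomials of degree less than $M$. So for smooth $\psi$,

$$\Big|\int\psi\,d\zeta_\tau\Big|\le C\lambda^M\sup_{|u|\le\lambda}|\psi^{(M)}(u)|.\tag{6.14}$$

*Step 3: Regression functions.* Take a smooth $\phi$ supported in $(-1,1)^d$ with $\sum_{j\in\mathbf Z^d}\phi(x-j)^2=1$. Such partitions are also used by Aronow and Lopatto (2026). With independent standard normal $\xi_{ij}$, put

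$$Z_i(x)=\sum_j\xi_{ij}\,\phi(x/\ell_i-j),\qquad r_\tau=\rho_1Z_1+\rho_2Z_2+(2\tau)^{1/2}Z_3.$$

Each $Z_i(x)$ has variance one. Values of $Z_i$ at points with maximum-norm distance at least $2\ell_i$ are independent. Only polynomially many coefficients enter on $[0,1]^d$, and $\|Z_i\|_{(s)}$ is at most $C\ell_i^{-s}$ times their largest modulus. Hence $\|r_\tau\|_{(s)}=O_p((\log n)^{-1/2})$.

*Step 4: The derivative of the mixture.* Condition on the covariates. Let $P_\tau$ be the law of $(Y_1,\dots,Y_n)$ under the random function $r_\tau$ and the error density $f_\tau$. Let $\mathcal N$ be the law of

$$\mathbf W=\big(\rho_1Z_1(X_i)+\rho_2Z_2(X_i)\big)_{i\le n},$$

and let $\Sigma$ be the covariance matrix of $(Z_3(X_i))_{i\le n}$. Then $P_\tau=f_\tau^{\otimes n}*\mathcal N*N(0,2\tau\Sigma)$. Differentiating characteristic functions and using $\Sigma_{ii}=1$ gives

$$P_{\tau_n}-P_0=\int_0^{\tau_n}(A_\tau+D_\tau)*\mathcal N*N(0,2\tau\Sigma)\,d\tau,$$

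where

$$A_\tau(d\mathbf z)=\sum_{i\ne j}\Sigma_{ij}\frac{f_\tau'}{f_\tau}(z_i)\frac{f_\tau'}{f_\tau}(z_j)\,f_\tau^{\otimes n}(\mathbf z)\,d\mathbf z,\qquad D_\tau(d\mathbf z)=\sum_i\zeta_\tau(dz_i)\prod_{j\ne i}f_\tau(z_j)\,dz_j.$$

Write $\|\cdot\|$ for the total variation norm. Convolution with a probability measure does not increase it, so

$$\|P_{\tau_n}-P_0\|\le\tau_n\sup_{\tau\le\tau_n}\big(\|A_\tau\|+\|D_\tau*\mathcal N\|\big).\tag{6.15}$$

The summands of $A_\tau/f_\tau^{\otimes n}$ belonging to different unordered pairs are orthogonal. Hence

$$\sup_\tau\|A_\tau\|^2\le C\sum_{i\ne j}\Sigma_{ij}^2=O_p(n^2\ell_3^d).\tag{6.16}$$

Let $m$ be the largest number of covariates within distance $2\ell_1$ of one covariate. Let $m_i$ be the number of $j\ne i$ with $X_j$ within distance $2\ell_2$ of $X_i$. Then $m_i\le m$ and $\sum_im_i=O_p(n^2\ell_2^d)$. By (6.12) and Bernstein's inequality, $m\rho_1^2\le1$ with probability tending to one. On this event we shall prove, uniformly in $\tau$,

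$$\|D_\tau*\mathcal N\|\le C+C\Big(\frac{\lambda^3}{\rho_1}\sum_im_i\Big)^{1/2}.\tag{6.17}$$

We drop the index $\tau$ in Steps 5 and 6.

*Step 5: A representation of $D*\mathcal N$.* Let $c_{ij}$ and $\tilde c_{ij}$ be the covariances of $Z_1$ and of $Z_2$ at $(X_i,X_j)$. Define the likelihood ratio

$$L_i(t,v)=\exp\Big(-\frac{tZ_1(X_i)}{\rho_1}-\frac{t^2}{2\rho_1^2}-\frac{vZ_2(X_i)}{\rho_2}-\frac{v^2}{2\rho_2^2}\Big)\prod_{j\ne i}\frac{f(\varepsilon_j-tc_{ij}-v\tilde c_{ij})}{f(\varepsilon_j)}.$$

Weighting by $L_i(t,v)$ shifts each $W_j$ by $-(tc_{ij}+v\tilde c_{ij})$. For $j\neq i$ it shifts $\varepsilon_j$ by the opposite amount. Write $\mathbf Y^{i,u}$ for the vector $\boldsymbol\varepsilon+\mathbf W$ with $\varepsilon_i$ replaced by $u$. Since $c_{ii}=\tilde c_{ii}=1$, every bounded measurable $T$ satisfies

$$E\,T(\mathbf Y^{i,u})=E\big[L_i(t,v)\,T(\mathbf Y^{i,u+t+v})\big].$$

Let $\omega$ be a smooth probability density supported in $[-1,1]$, and put $\omega_l=\omega(\cdot/\rho_l)/\rho_l$ for $l=1,2$. Substitute $t=z-y$ and $v=y-u$, and integrate against $\omega_1(z-y)\omega_2(y)\,dz\,dy\,\zeta(du)$. Summing over $i$ gives

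$$\int T\,d(D*\mathcal N)=E\Big[T(\boldsymbol\varepsilon+\mathbf W)\sum_iS_i\Big],$$

where

$$S_i=\int\omega_2(y)\,\frac{\omega_1(\varepsilon_i-y)}{f(\varepsilon_i)}\,R_i(\varepsilon_i-y,y)\,dy,\qquad R_i(t,y)=\int L_i(t,y-u)\,\zeta(du).$$

Consequently $\|D*\mathcal N\|\le E|\sum_iS_i|$.

Let $E_j$ denote integration over $\varepsilon_j$ alone. We have

$$E_iS_i=\iint\omega_1(t)L_i(t,v)\Big(\int\omega_2(v+u)\,\zeta(du)\Big)dt\,dv.$$

Since $L_i\ge0$ and $EL_i=1$, relation (6.14) gives

$$E|E_iS_i|\le C(\lambda/\rho_2)^M\le Cn^{-2}.\tag{6.18}$$

For the centered terms we use the argument behind identity (6.6) of MSW. The operators $1-E_j$ are commuting orthogonal projections. Therefore, for $i\ne j$,

$$E\big[(S_i-E_iS_i)(S_j-E_jS_j)\big]\le\tfrac12E(S_i-E_jS_i)^2+\tfrac12E(S_j-E_iS_j)^2.$$

With $\mathcal Q_i(U)=EU^2+\sum_{j\ne i}E(U-E_jU)^2$, this yields

$$E\Big(\sum_i(S_i-E_iS_i)\Big)^2\le\sum_i\mathcal Q_i(S_i)\le\frac C{\rho_1}\sum_i\ \sup_{|t|\le\rho_1,\,|y|\le\rho_2}\mathcal Q_i\big(R_i(t,y)\big).\tag{6.19}$$

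The last inequality uses Jensen's inequality in $y$, the independence of $R_i(t,y)$ and $\varepsilon_i$, and $\int\omega_1(t)^2/f(t+y)\,dt\le C/\rho_1$.

*Step 6: A bound for $\mathcal Q_i(R_i)$.* Set

$$\theta(x,x')=\int\frac{f(z-x)f(z-x')}{f(z)}\,dz-1,\qquad\theta_j=\theta\big(tc_{ij}+(y-u)\tilde c_{ij},\ tc_{ij}+(y-u')\tilde c_{ij}\big).$$

The factors of $L_i$ are independent, and $1-E_j$ subtracts one from the $j$-th factor. Thus $\mathcal Q_i(R_i(t,y))=\iint\Gamma(u,u')\,\zeta(du)\,\zeta(du')$ with

$$\Gamma(u,u')=\exp\Big(\frac{t^2}{\rho_1^2}+\frac{(y-u)(y-u')}{\rho_2^2}+\sum_{j\ne i}\log(1+\theta_j)\Big)\Big(1+\sum_{j\ne i}\frac{\theta_j}{1+\theta_j}\Big).$$

We need the regularity of $\theta$ in its first argument. Since $\log f$ is Lipschitz, the function $H(z)=f(z-x')/f(z)-1$ is bounded by $C|x'|$ and has Lipschitz constant $C$, for $|x'|\le1$. We have $\theta(0,x')=0$ and

$$\theta=\int H(z+x)f(z)\,dz,\qquad\partial_x\theta=-\int H(z+x)f'(z)\,dz,\qquad\partial_x^2\theta=\int H(z+x)f''(dz).$$

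For $|x|,|x'|\le3\rho_1$ it follows that $\theta=O(\rho_1^2)$ and $\partial_x\theta=O(\rho_1)$, and that $\partial_x^2\theta$ is bounded and Lipschitz in $x$. The same holds for $\log(1+\theta)$ and $\theta/(1+\theta)$.

Fix $u'\in[-\lambda,\lambda]$. At most $m$ of the $\theta_j$ are nonzero, and at most $m_i$ depend on $u$. So on $|u|\le\lambda$, each of the two sums over $j$ in $\Gamma$ has the form

$$\beta_0+\beta_1u+\beta_2u^2+O(m_i\lambda^3),\qquad|\beta_l|\le Cm\rho_1^{2-l}\le C\rho_2^{-l}.$$

As $m_i\lambda^3\le1$, we obtain

$$\Gamma(u,u')=e^{Q_1(u/\rho_2)}Q_2(u/\rho_2)+O(m_i\lambda^3),$$

where $Q_1$ and $Q_2$ are quadratic polynomials with bounded coefficients. Apply (6.14) in $u$, and then integrate over $u'$. This gives

$$\mathcal Q_i\big(R_i(t,y)\big)\le C(n^{-2}+m_i\lambda^3).$$

Together with (6.18), (6.19) and $\rho_1\ge1/n$, this proves (6.17).

*Step 7: Conclusion.* By (6.12) and (6.15) to (6.17), $\|P_{\tau_n}-P_0\|\to0$ in probability. The norm is at most 2, so the joint laws of covariates and responses under the two priors also merge in total variation. Both priors give probability tending to one to $\|r\|_{(s)}\le B$. By (6.13), the two values of $Eh(\varepsilon)$ eventually differ by more than $2n^{-\gamma}$. No value of $T_n$ is within $n^{-\gamma}$ of both. Hence the two error probabilities, averaged over the priors, sum to at least $1-o(1)$. ∎

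**Proof of Proposition 1.** By the Cauchy–Schwarz inequality, $(1+|z|)f_0'$ and $(1+|z|)f_0''$ are integrable. Hence $\int f_0''=\int zf_0''=0$. The maps $u\mapsto\int u$ and $u\mapsto\int zu$ are continuous on the space $L_2$ with weight $1/f_0$, in which smooth compactly supported functions are dense. So for $\epsilon>0$ there is such a function $v_0$ with

$$\int v_0=\int zv_0=0,\qquad\int(v_0-f_0'')^2/f_0\le\epsilon^2.$$

Repeat Steps 3 and 4 of the previous proof with

$$\tau_n=\frac1{2\epsilon n^{1/2}},\qquad f_\tau=f_0-\tau v_0,\qquad r_\tau=(2\tau)^{1/2}Z_3,\qquad\ell_3=(\tau_n^{1/2}\log n)^{1/s}.$$

Since $s<d/4$, relation (6.16) gives $\tau_n\sup_\tau\|A_\tau\|=o_p(1)$. Now $\zeta_\tau=f_0''-v_0-\tau v_0''$ is a function with integral zero, and $f_\tau/f_0\to1$ uniformly. Therefore

$$\|D_\tau\|\le\Big(n\int\zeta_\tau^2/f_\tau\Big)^{1/2}\le n^{1/2}(\epsilon+o(1)).$$

By (6.15), $\|P_{\tau_n}-P_0\|\le1/2+o_p(1)$. The two values of the functional differ by at least

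$$\tau_n\Big(\Big|\int hf_0''\Big|-\epsilon\Big(\int h^2f_0\Big)^{1/2}\Big),$$

which exceeds $2An^{-1/2}$ if $\epsilon$ is small. As in Step 7, the two error probabilities sum to at least $3/4-o(1)$. Take $v=v_0/(2\epsilon)$. ∎
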